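# Gaussian compressed sensing of one-dimensional piecewise constant signals: no logarithm, and a transition at three measurements per jump

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the compressed sensing, by i.i.d. Gaussian matrices, of one-dimensional signals whose successive differences are i.i.d. Gauss-Bernoulli with density $\rho$. We let the signal size diverge at measurement rate $\alpha$, and determine how the transitions scale for small $\rho$.

A polynomial-time algorithm succeeds as soon as $\alpha\ge C\rho$, for an absolute constant $C$. It is exact without noise, and otherwise its error is proportional to the noise. In contrast, every convex penalty chosen independently of the matrix needs $\alpha$ of order at least $\rho\log(1/\rho)$ for exact reconstruction. At noise variance $\rho^\beta$, the optimal transition is asymptotic to $\rho\min\{3,1+2/\beta\}$. The threshold of the Bayesian state evolution recursion lies between $(3-o(1))\rho$ and $C\rho$. We do not determine its constant.

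**Keywords:** compressed sensing, gradient prior, total variation, phase transitions, state evolution, local covering numbers.

## 1 Introduction

Barbier's thesis [1] draws phase diagrams for signals with sparse components. Its chapter on imaging moves the Gauss-Bernoulli prior to the differences between neighboring pixels, and studies this model numerically. On natural images, approximate message-passing (AMP) and total variation (TV) minimization perform almost identically. The thesis suggests that gradient-based methods may share a common limit.

We ask whether the phase diagram of this gradient prior resembles that of ordinary sparsity. For sparse components, the $\ell_1$ transition and the belief propagation (BP) transition are both of order $\rho\log(1/\rho)$ [3, 4]. The logarithm is the entropy of the support per non-zero entry. The jumps of a piecewise constant signal have the same entropy, so one expects the same scaling.

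In one dimension this expectation is wrong. A spike is either found or missed, whereas a jump can be approached: misplacing a jump of height $a$ by $h$ sites costs a squared error $a^2h$. An iterative algorithm can therefore learn the positions a few bits at a time, reusing the same measurements at every scale. We show that convex penalties cannot do this.

### 1.1 Related works

AMP for the one-dimensional gradient prior was proposed and tested in [2]. The worst-case TV transition was studied in [4, 5, 6]. For $K$ jumps among $N$ sites, it is of order $\sqrt{KN}$ up to logarithms. For well-separated jumps, $K\,\mathrm{polylog}\,N$ Gaussian measurements suffice [7].

Projected gradient methods need $O(K\log(N/K))$ measurements [8, 9], and [9] computes the projection by dynamic programming. Our algorithm belongs to this family, and its analysis starts from the usual projection inequality, as in [10]. We know of no earlier polynomial-time guarantee for these signals and matrices that avoids the logarithm.

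The number three comes from rate-distortion theory. Prandoni and Vetterli [11] encode a step function to accuracy $\epsilon$ with about $3K\log_2(1/\epsilon)$ bits. Jalali and Maleki [12] turned such codes into exhaustive-search decoders using $O(K)$ measurements. The efficient version [13] needs a number of measurements proportional to the code length, so the logarithm returns. We prove a *local* form of this count, valid in every ball, and use it in the spirit of embeddings of doubling sets [14].

The constant three concerns i.i.d. Gaussian matrices. Designed sampling kernels can use two samples per jump [15]. Barriers for convex penalties under i.i.d. priors were obtained in [16].

### 1.2 Main contributions

- A polynomial-time algorithm that uses $O(K)$ Gaussian measurements for arbitrary jump heights, provided neighboring segments have comparable lengths on average (Theorem 1). Signals drawn from the prior satisfy this condition.
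- The bounds $(3-o(1))\rho\le\alpha_{BP}\le C\rho$ for the state evolution threshold (Theorem 2).
- The asymptotic location of the optimal transition. Below three measurements per jump, every estimator makes an error of order one unless the noise is polynomially small in $\rho$ (Theorem 3).
- A lower bound of order $\rho\log(1/\rho)$ for exact reconstruction by any convex penalty, even one tailored to the prior (Theorem 4). The ratio between the convex and polynomial-time thresholds is thus unbounded.

## 2 The Gauss-Bernoulli prior on the gradient

The signal $\mathbf s\in\mathbb R^N$ has $s_1=0$, and its differences $s_{i+1}-s_i$ are i.i.d. with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho\le1/2$. We observe

$$\mathbf y=\mathbf F\mathbf s+\boldsymbol\xi\in\mathbb R^M,\qquad F_{\mu i}\sim\mathcal N(0,1/N),\quad \xi_\mu\sim\mathcal N(0,\Delta), \tag{1}$$

with all variables independent and $M/N\to\alpha\le1$. The error of an estimate is $MSE=\|\hat{\mathbf x}-\mathbf s\|^2/N$, where $\|\cdot\|$ is the ordinary Euclidean norm.

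"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\rho,\alpha,\Delta$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 Partitions and their irregularity

A partition is a list of integers $0=p_0<p_1<\dots<p_{n+1}=N$. Its segments $(p_j,p_{j+1}]$, for $0\le j\le n$, have lengths $\ell_j$ and scales $k_j=\lfloor\log_2\ell_j\rfloor$. We write $\mathbf x(v,p)$ for the vector equal to $v_j$ on segment $j$. Its jumps are $a_j=v_j-v_{j-1}$.

The *irregularity* of the partition is $\sum_{j=1}^n|k_j-k_{j-1}|$. For integers $1\le K\le N$ and $B\ge0$, define

$$\mathcal S=\mathcal S(K,B)=\{\mathbf x(v,p):\ p\text{ has at most }K\text{ segments and irregularity at most }B\},$$

and put $D=K+B$. The levels are unrestricted, so $\mathcal S$ is a finite union of subspaces.

Under the prior, the lengths are i.i.d. geometric, except for the truncated last one, which is negligible in all the sums below. From $\mathbb P(\rho\ell\le u)\le u$ and $\mathbb E\rho\ell=1$ we get

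$$\mathbb E\log^+\frac1{\rho\ell}\le1,\qquad \mathbb E\log^+(\rho\ell)\le\frac1e .$$

Hence $\mathbb E|k_j-\log_2(1/\rho)|<3$. By the law of large numbers, w.h.p.

$$\mathbf s\text{ has }n=(1+o(1))\rho N\text{ jumps and irregularity at most }6\rho N. \tag{2}$$

### 2.2 Two facts about Gaussian matrices

Put $\mathbf A=\sqrt{N/M}\,\mathbf F$ and $\boldsymbol\xi'=\sqrt{N/M}\,\boldsymbol\xi$. The Gaussian width of a set is $W(\mathcal T)=\mathbb E\sup_{\mathbf h\in\mathcal T}\langle\mathbf g,\mathbf h\rangle$, with $\mathbf g$ standard Gaussian.

Suppose that $\mathcal T$ contains $0$ and lies in the ball of radius $R$ around $0$. The matrix deviation inequality [17] states that, with probability at least $1-2e^{-u}$,

$$\sup_{\mathbf h\in\mathcal T}\big|\|\mathbf A\mathbf h\|-\|\mathbf h\|\big|\le C\,\frac{W(\mathcal T)+R\sqrt u}{\sqrt M}. \tag{3}$$

For a fixed $\mathbf h\ne0$, the Chernoff bound for a $\chi^2$ variable gives

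$$\mathbb P(\|\mathbf A\mathbf h\|\le\delta\|\mathbf h\|)\le(\sqrt e\,\delta)^M. \tag{4}$$

## 3 Why does a jump cost three measurements?

### 3.1 The skeleton of a partition

Let $w_j=\max\{1,2^{\min(k_{j-1},k_j)-2}\}$. The *skeleton* of a partition is the list of its scales $k_j$ and of its cell indices $\lfloor p_j/w_j\rfloor$. It locates each jump up to a fraction of the adjacent segments.

**Lemma 1.** The partitions allowed in $\mathcal S$ have at most $e^{CD}$ different skeletons. If $p$ and $p'$ have the same skeleton, then $\ell'_j\le2\ell_j$, and for all levels $v,v'$,

$$\|\mathbf x(v,p)-\mathbf x(v,p')\|^2=\sum_j a_j^2\,|p_j-p'_j|, \tag{5}$$

$$\sum_j\ell_j(v_j-v_j')^2\le2\,\|\mathbf x(v,p)-\mathbf x(v',p')\|^2. \tag{6}$$

*Proof.* Fix $n<K$. The differences $k_j-k_{j-1}$ form an integer vector of $\ell_1$ norm at most $B$, which leaves at most $2^n\binom{n+B}{n}\le4^D$ choices. They determine the scales, because $N/2<\sum_j2^{k_j}\le N$.

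Given the cell of $p_{j-1}$, the position $p_j$ lies in a known interval of at most $2^{k_{j-1}+1}$ integers. This interval meets at most $9\cdot2^{|k_j-k_{j-1}|}$ cells of length $w_j$. The number of skeletons is therefore at most $K4^D9^K2^B$.

Equal scales give $\ell_j'\le2\ell_j$. Equal cells give $|p_j-p_j'|\le w_j-1$, which is at most a quarter of each adjacent length in either partition. So the intervals between $p_j$ and $p_j'$ are disjoint. On the $j$th interval the two vectors in (5) take the values $v_{j-1}$ and $v_j$, and elsewhere they agree. This proves (5).

The $j$th segments of $p$ and $p'$ share at least $\ell_j/2$ sites, which proves (6). ∎

By (5), at fixed levels the *square* of the Euclidean distance is a seminorm of the positions. Each position thus counts as two dimensions, and each level as one.

### 3.2 Local covering numbers

**Lemma 2.** Let $0<\epsilon\le1$. Any subset of $\mathcal S$ contained in a ball of radius $R$ has an $\epsilon R$-net, inside that subset, of size at most

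$$\min\big\{e^{CD}\epsilon^{-3K},\ (CN/K)^K\epsilon^{-K}\big\}.$$

*Proof.* We use the volume bound: in a seminormed space of dimension at most $K$, any subset of a ball of radius $r$ has a $\delta$-net of at most $(1+2r/\delta)^K$ points. The second estimate follows at once, since $\mathcal S$ lies in at most $(eN/K)^K$ subspaces of dimension $K$.

For the first estimate, fix a skeleton realized in the ball by some $\mathbf x(v^0,p^0)$ with lengths $\ell_j$. Put $|v|^2=\sum_j\ell_jv_j^2$. By (6), every $\mathbf x(v,p)$ in the ball with this skeleton satisfies $|v-v^0|^2\le8R^2$. These levels have an $\epsilon R$-net of size at most $(7/\epsilon)^K$.

Replacing $v$ by its nearest net point $\tilde v$ moves $\mathbf x(v,p)$ by at most $\sqrt2\,\epsilon R$. The new vector is within $5R/2$ of the center of the ball. For fixed $\tilde v$, equation (5) shows that the corresponding positions have diameter at most $25R^2$ for the seminorm $\sum_j\tilde a_j^2|p_j|$. They have an $\epsilon^2R^2$-net of size at most $(51/\epsilon^2)^K$. Using this net moves the vector by at most $\epsilon R$.

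Now sum over the skeletons. Dividing $\epsilon$ by a constant gives the stated accuracy and lets us move the net points into the subset. ∎

To handle all distances from a point $\mathbf x\in\mathcal S$ at once, define

$$\iota_R(\mathbf h)=\mathbf h\,\min\{1,R^2/\|\mathbf h\|^2\},\qquad \mathcal T_R(\mathbf x)=\iota_R(\mathcal S-\mathbf x).$$

The map $\iota_R$ is the identity on the ball of radius $R$ and an inversion outside it, so it is 1-Lipschitz. It sends all vectors longer than $R/\epsilon$ within $\epsilon R$ of zero. By Lemma 2, $\mathcal T_R(\mathbf x)$ has an $\epsilon R$-net of size at most $1+e^{CD}\epsilon^{-6K}$. Dudley's entropy integral then gives

$$W(\mathcal T_R(\mathbf x))\le CR\sqrt D\qquad\text{for all }\mathbf x\in\mathcal S,\ R>0. \tag{7}$$

This bound does not depend on $N$.

### 3.3 The prior fills these dimensions

The lower bounds need a converse to Lemma 2. Write $\mathbf s=\mathbf x(v,p)$, where $p$ lists the $n$ true jumps. Let $G$ consist of the skeleton of $p$ and the integer parts $\lfloor v_j\rfloor$, and let $\pi_G$ be the law of $\mathbf s$ given $G$.

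**Lemma 3.** There is a function $\bar{\mathbf s}$ of $G$ such that $\|\mathbf s-\bar{\mathbf s}\|^2\le3N$, both in expectation and w.h.p. Moreover, w.h.p., for all $r>0$,

$$\int\pi_G(d\mathbf x)\,e^{-\rho\|\mathbf x-\mathbf s\|^2/r^2}\le e^{C\rho N}\big[r(r^2+\rho)\big]^n. \tag{8}$$

*Proof.* Let $\bar{\mathbf s}$ be a fixed signal compatible with $G$. Change first the positions and then the levels. By (5),

$$\|\mathbf s-\bar{\mathbf s}\|^2\le\tfrac12\sum_ja_j^2\ell_j+2N.$$

The sum has expectation at most $N$ and is at most $2N$ w.h.p. This proves the first claim.

Next let $\mathbf x=\mathbf x(v',p')$ be compatible with $G$, and put $d=\|\mathbf x-\mathbf s\|$. Exchanging the two partitions in (6) gives $\|\mathbf x(v,p')-\mathbf x\|\le\sqrt2\,d$, so $\|\mathbf x(v,p')-\mathbf s\|^2\le6d^2$. Together with (5) and (6), this yields

$$8d^2\ge\sum_j\ell_j(v_j-v_j')^2+\sum_ja_j^2|p_j-p_j'|.$$

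Under the unconditioned prior, each set of $n$ positions has probability at most $\rho^n$. Given the positions, $(v_1',\dots,v_n')$ has density at most one. We integrate over the levels and sum over the positions, using $\sum_{k\in\mathbb Z}e^{-b|k|}\le1+2/b$. The left side of (8) is then at most

$$\frac{[r(r^2+\rho)]^n}{\mathbb P(G)}\prod_{j=1}^n\frac{\sqrt{8\pi}\,(1+16a_j^{-2})}{\sqrt{\rho\ell_j}},$$

where $\mathbb P(G)$ is the probability of the realized value of $G$. By the law of large numbers, the product is at most $e^{C\rho N}$ w.h.p.

Finally, $\sum_j|\lfloor v_j\rfloor-\lfloor v_{j-1}\rfloor|\le2\rho N$ w.h.p. With (2) and Lemma 1, this shows that $G$ lies w.h.p. in a fixed set of $e^{C\rho N}$ values. Those values whose probability is below $e^{-(C+1)\rho N}$ have total probability $o(1)$. So $1/\mathbb P(G)\le e^{(C+1)\rho N}$ w.h.p., which proves (8). ∎

## 4 The reconstruction algorithm

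Let $\Pi$ return a nearest point of $\mathcal S(K,B)$. Starting from $\mathbf x^0=0$, iterate

$$\mathbf x^{t+1}=\Pi\Big(\mathbf x^t+\frac NM\,\mathbf F^{\intercal}(\mathbf y-\mathbf F\mathbf x^t)\Big). \tag{9}$$

The projection is computed exactly by dynamic programming. For each prefix of the vector, store the least squared error for given values of the number of segments, the irregularity and the scale of the last segment. Appending a segment adds its sum of squared deviations from its mean, which is available from prefix sums. This takes $O(N^2K(B+1)\log N)$ arithmetic operations.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\mathbf s\in\mathcal S(K,B)$ and $\boldsymbol\xi$ be arbitrary vectors independent of $\mathbf F$, and let $M\ge C_0(K+B)$. With probability at least $1-2Te^{-M/C_0}$, for all $t\le T$,

$$\|\mathbf x^t-\mathbf s\|\le R_t:=\max\big\{2^{-t}\|\mathbf s\|,\ 4\sqrt{N/M}\,\|\boldsymbol\xi\|\big\}.$$

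*Proof.* For $R\in\{R_1,\dots,R_T\}$, put $\mathcal T=\mathcal T_R(\mathbf s)$. Apply (3) with $u=M/C_0$ to $(\mathcal T+\mathcal T)\cup(\mathcal T-\mathcal T)$. By (7) and polarization, if $C_0$ is large enough then

$$|\langle\mathbf u,(\mathbf I-\mathbf A^{\intercal}\mathbf A)\mathbf u'\rangle|\le R^2/20\qquad\text{for all }\mathbf u,\mathbf u'\in\mathcal T. \tag{10}$$

This holds for all these radii with the stated probability. It implies $\|\mathbf A\mathbf u\|\le1.03R$ on $\mathcal T$.

We argue by induction, the case $t=0$ being clear. Put $R=R_{t+1}$ and $\mathbf h=\mathbf x^t-\mathbf s$. Since $\|\mathbf h\|\le2R$, we have $\mathbf h=\theta\mathbf u'$ with $\mathbf u'\in\mathcal T$ and $1\le\theta\le4$.

The vector projected in (9) is $\mathbf s+\mathbf b$, where

$$\mathbf b=(\mathbf I-\mathbf A^{\intercal}\mathbf A)\mathbf h+\mathbf A^{\intercal}\boldsymbol\xi'.$$

Put $\mathbf h'=\mathbf x^{t+1}-\mathbf s$. As $\mathbf s\in\mathcal S$, we have $\|\mathbf h'-\mathbf b\|\le\|\mathbf b\|$, that is,

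$$\|\mathbf h'\|^2\le2\langle\mathbf h',\mathbf b\rangle. \tag{11}$$

Suppose that $\|\mathbf h'\|>R$. Multiply (11) by $R^2/\|\mathbf h'\|^2$, and use (10) and $\|\boldsymbol\xi'\|\le R/4$:

$$R^2\le2\langle\iota_R(\mathbf h'),\mathbf b\rangle\le2\Big(\frac{4}{20}+\frac{1.03}{4}\Big)R^2<R^2.$$

This contradiction completes the induction. ∎

**Corollary.** In model (1), let $\alpha>8C_0\rho$. A polynomial-time algorithm achieves $MSE\le17\Delta$ w.h.p. In particular, it returns $\mathbf s$ exactly when $\Delta=0$.

*Proof.* Take $K=\lceil2\rho N\rceil$, $B=\lceil6\rho N\rceil$ and $T=\lceil5\log_2N\rceil$. W.h.p., $\mathbf s\in\mathcal S$ by (2), $\|\mathbf s\|\le N^2$, and every jump has $|a_j|\ge N^{-2}$. For $\Delta>0$, Theorem 1 gives the claim.

For $\Delta=0$, it gives $\|\mathbf x^T-\mathbf s\|\le N^{-3}$, so every jump position of $\mathbf s$ is one of $\mathbf x^T$. Solve $\mathbf F\mathbf x=\mathbf y$ among the vectors constant on the segments of $\mathbf x^T$. Almost surely $\mathbf F$ is injective on each of these finitely many subspaces, so the solution is $\mathbf s$. ∎

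## 5 State evolution analysis

Let $\mathbf z$ be a standard Gaussian vector. The Bayesian denoiser for the gradient prior has error

$$\mathrm{mmse}(\Sigma^2)=\limsup_{N\to\infty}\frac1N\,\mathbb E\big\|\mathbf s-\mathbb E[\mathbf s\mid\mathbf s+\Sigma\mathbf z]\big\|^2.$$

The noiseless state evolution is $E^{t+1}=\mathrm{mmse}(E^t/\alpha)$. Its threshold is

$$\alpha_{BP}(\rho)=\sup_{\Sigma>0}\ \mathrm{mmse}(\Sigma^2)/\Sigma^2 .$$

Above this value, $E^t\to0$ geometrically. Below it, the recursion started from a large error stays bounded away from zero.

The next theorem is about this recursion. That it tracks AMP with non-separable denoisers is proved in [18], under regularity and bounded-energy assumptions which we do not establish for this prior. None of our other results relies on state evolution.

**Theorem 2.** For all $\rho\le1/2$,

$$3\rho-\frac{C\rho}{\log(1/\rho)}\le\alpha_{BP}(\rho)\le C\rho .$$

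*Proof of the upper bound.* Take $K$ and $B$ as in the corollary. Put $\mathbf r=\mathbf s+\Sigma\mathbf z$ and $\hat{\mathbf x}=\Pi(\mathbf r)$.

If $\mathbf s\in\mathcal S$, then (11) holds with $\mathbf h'=\hat{\mathbf x}-\mathbf s$ and $\mathbf b=\Sigma\mathbf z$. So $\|\hat{\mathbf x}-\mathbf s\|>R$ implies

$$\sup_{\mathbf u\in\mathcal T_R(\mathbf s)}\langle\mathbf u,\mathbf z\rangle\ge R^2/(2\Sigma).$$

By (7) and Gaussian concentration, this has probability at most $\exp[-\frac12(R/(2\Sigma)-C\sqrt D)_+^2]$. Integrating over $R$ gives $\mathbb E_{\mathbf z}\|\hat{\mathbf x}-\mathbf s\|^2\le CD\Sigma^2$.

To cover the case $\mathbf s\notin\mathcal S$, output $\mathbf r$ whenever $\|\hat{\mathbf x}-\mathbf r\|^2>2N\Sigma^2$. This changes nothing when $\mathbf s\in\mathcal S$ and $\|\mathbf z\|^2\le2N$, which holds w.h.p. The error is always at most $\Sigma(\sqrt{2N}+\|\mathbf z\|)$, so the remaining event contributes $o(N)$ to the expected squared error. Hence $\mathrm{mmse}(\Sigma^2)\le C\rho\Sigma^2$.

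*Proof of the lower bound.* Let $I=I(\mathbf s;\mathbf s+\mathbf z\mid G)$. By the I-MMSE relation [19],

$$I=\frac12\int_0^1\mathbb E\big\|\mathbf s-\mathbb E[\mathbf s\mid\sqrt\gamma\,\mathbf s+\mathbf z,\ G]\big\|^2\,d\gamma .$$

For $\gamma\le\rho$, the integrand is at most $3N$ by Lemma 3. For $\gamma\ge\rho$, we drop the conditioning on $G$. The resulting error is at most $N/\gamma$, so the reverse Fatou lemma gives

$$\limsup I/N\le\tfrac32\rho+\tfrac12\alpha_{BP}\log(1/\rho).$$

Conversely, let $L(\mathbf x)$ be the likelihood of the observation $\mathbf s+\mathbf z$. The relative entropy between the posterior and the measure proportional to $L^{1/2}\pi_G$ is non-negative. Using this and then Jensen's inequality in $\mathbf z$,

$$I\ge-\mathbb E\log\int\pi_G(d\mathbf x)\sqrt{L(\mathbf x)/L(\mathbf s)}\ \ge\ -\mathbb E\log\int\pi_G(d\mathbf x)\,e^{-\|\mathbf x-\mathbf s\|^2/8}.$$

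The last integral is always at most one, and w.h.p. it obeys (8) with $r^2=8\rho$. Therefore

$$\liminf I/N\ge\tfrac32\rho\log(1/\rho)-C\rho.$$

Comparing the two estimates proves the claim. ∎

## 6 Study of the optimal reconstruction limit

We now allow any estimator, and write $\alpha=c\rho$, so that $c$ is the number of measurements per jump. Constants with subscripts are positive and depend only on those subscripts.

**Theorem 3.** Consider model (1) with $\alpha=c\rho$ and $\Delta>0$.

(a) If $c>3$, some estimator achieves $MSE\le C_c\Delta$ w.h.p.

(b) If $c>1$ and $\eta>0$, some estimator achieves $MSE\le C_{c,\eta}\,\rho^{-2/(c-1)-\eta}\Delta$ w.h.p.

(c) If $1<c<3$, $\rho\le\epsilon_c$ and $\Delta\ge C_c\,\rho^{2/(c-1)}$, then every estimator has $MSE\ge\epsilon_c$ w.h.p.

In particular, take $\Delta=\rho^\beta$ with $\beta>0$, and let $\rho\to0$ after $N\to\infty$. The optimal error tends to zero when $c$ is above

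$$c_{opt}(\beta)=\min\{3,\ 1+2/\beta\},$$

and it stays bounded away from zero when $c$ is below this value. The case $c\le1$ follows from (c) by discarding measurements.

The transition at $c=3$ is discontinuous. For $1<c<3$, the worst ratio $MSE/\Delta$ over all noise levels is $\rho^{-2/(c-1)+o(1)}$. This is still about $1/\rho$ just below three, and it is bounded above three. Part (b) is the usual union-of-subspaces estimate, and the same factor occurs for sparse signals in [20].

### 6.1 Reconstruction above the transition

Fix $\theta\in(1/c,1)$, and put $K=\lfloor\theta M\rfloor$ and $B=\lceil6\rho N\rceil$. For large $N$ we have $K\ge\rho N$ and $D\le8M$, and $\mathbf s\in\mathcal S$ w.h.p. Condition on such a signal and on $\boldsymbol\xi$, and put $\delta=\|\boldsymbol\xi'\|$. Let $\hat{\mathbf x}$ minimize $\|\mathbf y-\mathbf F\mathbf x\|$ over $\mathcal S$. Then $\|\mathbf A(\hat{\mathbf x}-\mathbf s)\|\le2\delta$.

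For $q\ge2$, let $\mathcal E_q$ be the event that some $\mathbf x\in\mathcal S$ satisfies

$$q\delta\le\|\mathbf x-\mathbf s\|\le2q\delta\qquad\text{and}\qquad\|\mathbf A(\mathbf x-\mathbf s)\|\le2\delta.$$

Take a $\delta$-net of this shell from Lemma 2, and consider a net point $\mathbf x_0$. Apply (3) and (7) with $u=M\log q$. Except with probability $2q^{-M}$, all $\mathbf x\in\mathcal S$ within $\delta$ of $\mathbf x_0$ satisfy

$$\|\mathbf A(\mathbf x-\mathbf x_0)\|\le C\delta\sqrt{\log q}.$$

If one of them witnesses $\mathcal E_q$, then $\|\mathbf A(\mathbf x_0-\mathbf s)\|\le C\delta\sqrt{\log q}$. By (4), this has probability at most $(C\sqrt{\log q}/q)^M$. A union bound over the net gives

$$\mathbb P(\mathcal E_q)^{1/M}\le C\sqrt{\log q}\ \min\{q^{3\theta-1},\ \rho^{-\theta}q^{\theta-1}\}.$$

For (a), choose $\theta<1/3$ and $0<\gamma<1-3\theta$, and let $q_0$ be a large constant depending on $c$.

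For (b), choose $\theta$ and $0<\gamma<1-\theta$ so that $2\theta/\gamma\le2/(c-1)+\eta$. Let $q_0$ be $\rho^{-\theta/\gamma}$ times a large constant depending on $c$ and $\eta$.

In both cases $\mathbb P(\mathcal E_{2^iq_0})\le2^{-(1+\gamma i)M}$ for all $i\ge0$, and these probabilities sum to $o(1)$. So w.h.p. $\|\hat{\mathbf x}-\mathbf s\|\le q_0\delta$, and

$$MSE\le q_0^2\|\boldsymbol\xi\|^2/M\le2q_0^2\Delta .$$

This proves (a) and (b). ∎

### 6.2 The impossible phase

We reveal $G$ to the estimator, and show that the posterior still puts almost no mass near the signal. The comparison of partition functions is a form of the planting argument [21].

Adding noise cannot help, so we may take $\Delta=C_c\rho^{2/(c-1)}$. Fix $r_0\le1$, to be chosen in terms of $c$. For small $\rho$ we have $\Delta\le r_0^2$. Let $\varphi_\Delta$ be the density of $\mathcal N(0,\Delta\mathbf I_M)$, and define

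$$Z=\int\pi_G(d\mathbf x)\,\varphi_\Delta(\mathbf y-\mathbf F\mathbf x).$$

Let $Z_{near}$ be the same integral restricted to $\|\mathbf x-\mathbf s\|\le r_0\sqrt N$.

**Lower bound on $Z$.** The quantity $Z$ is the conditional density of $\mathbf y$ given $(\mathbf F,G)$. Hence

$$\mathbb P\big(Z\le e^{-M}\varphi_1(\mathbf y-\mathbf F\bar{\mathbf s})\big)\le e^{-M}.$$

Given $\mathbf s$, the entries of $\mathbf y-\mathbf F\bar{\mathbf s}$ are i.i.d. centered Gaussians. By Lemma 3 their variance is at most 4 w.h.p. It follows that w.h.p.

$$Z\ge e^{-5M}\ge e^{-15\rho N}.$$

**Upper bound on $Z_{near}$.** For fixed $\mathbf s$ and $\mathbf x$,

$$\mathbb E_{\mathbf F,\boldsymbol\xi}\ \varphi_\Delta(\mathbf y-\mathbf F\mathbf x)=\big[2\pi(2\Delta+\|\mathbf x-\mathbf s\|^2/N)\big]^{-M/2}.$$

Divide the ball into shells and an innermost ball, with outer radii $r\sqrt N$, where $r=2^{-i}r_0\ge\sqrt\Delta$. The number of pieces does not depend on $N$. On the piece indexed by $r$, the last display is at most $r^{-M}$. By (8), that piece has $\pi_G$-mass at most $e^{C\rho N}[r(r^2+\rho)]^n$. So w.h.p. over $\mathbf s$,

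$$\mathbb E_{\mathbf F,\boldsymbol\xi}\,Z_{near}\le e^{o(N)}\sum_r\big[e^C(r^{3-c}+\rho\,r^{1-c})\big]^{\rho N}.$$

Since $1<c<3$, we have

$$r^{3-c}\le r_0^{3-c},\qquad \rho\,r^{1-c}\le\rho\,\Delta^{-(c-1)/2}=C_c^{-(c-1)/2}.$$

Choose $r_0$ small and $C_c$ large, so that each bracket is at most $e^{-16}$. Markov's inequality then gives $Z_{near}/Z\to0$ in probability.

**Conclusion.** Let $\mathbf s'$ be an independent sample from the posterior given $(\mathbf y,\mathbf F,G)$. The vectors $\mathbf s$ and $\mathbf s'$ are conditionally i.i.d. By Jensen's inequality and the triangle inequality, every estimator satisfies

$$\mathbb P\big(\|\hat{\mathbf x}-\mathbf s\|\le r_0\sqrt N/2\big)^2\le\mathbb P\big(\|\mathbf s'-\mathbf s\|\le r_0\sqrt N\big)=\mathbb E[Z_{near}/Z]\to0.$$

This proves (c). ∎

## 7 The convex optimization approach

Consider noiseless reconstruction by

$$\min_{\mathbf x}\ \Phi_N(\mathbf x)\quad\text{subject to}\quad\mathbf F\mathbf x=\mathbf y, \tag{12}$$

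where $\Phi_N:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is a deterministic convex function. It may depend on $N$, $\rho$ and $\alpha$, and no symmetry is assumed. TV is one example.

**Theorem 4.** Let $\Delta=0$ and $\alpha<\rho\lfloor\log_2(1/\rho)\rfloor/170$. For every sequence $\Phi_N$, the probability that $\mathbf s$ is the unique solution of (12) tends to zero.

We use Theorem I of [22] in the following form. Let $\mathcal C\subset\mathbb R^N$ be a closed convex cone, with statistical dimension $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}\mathbf g\|^2$. If $\delta(\mathcal C)\ge M+\sqrt{8N\log(4/\epsilon)}$, then $\mathcal C\cap\ker\mathbf F\ne\{0\}$ with probability at least $1-\epsilon$.

The idea is that a convex sublevel set contains averages of signals whose jumps are displaced at different scales. Each scale adds a constant to the dimension per jump.

*Proof.* **Moves.** Put $m=\lfloor\log_2(1/\rho)\rfloor$ and $L=2^m$. Divide the possible jump positions into blocks of length $L$, ignoring the remainder. Call a block good if it contains exactly one jump. The number $n'$ of good blocks satisfies

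$$n'/N\to\rho(1-\rho)^{L-1}\ge\rho/e.$$

Condition on the set of good blocks, on all jump heights, and on the positions outside good blocks. The positions inside good blocks are then independent and uniform on $\{0,\dots,L-1\}$. Below, $j$ runs over the good blocks. W.h.p.,

$$\sum_j|a_j|\sim n'\sqrt{2/\pi},\qquad\sum_ja_j^2\sim n',\qquad\max_ja_j^2\le3\log N.$$

For $0\le k<m$, move $k$ in block $j$ flips the $k$th binary digit of the position. It adds $|a_j|2^{k/2}\mathbf e_{jk}$ to $\mathbf s$, where $\mathbf e_{jk}$ is a unit vector supported between the old and new positions. Different blocks have disjoint supports, and

$$|\langle\mathbf e_{jk},\mathbf e_{jk'}\rangle|\le2^{-|k-k'|/2}.$$

Draw a standard Gaussian vector $\mathbf g$. Independently in each good block, make move $k$ with probability

$$\tfrac14\,2^{-k/2}\ \mathbb I(\langle\mathbf g,\mathbf e_{jk}\rangle>0),$$

and make no move with the remaining probability. Call the resulting signal $\mathbf s'$.

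**The penalty often does not increase.** After averaging over $\mathbf g$, the blocks move independently, and move $k$ has probability $2^{-k/2}/8$. In each block this transition matrix is symmetric, with holding probability above $1/2$. It is therefore positive semidefinite, and so is the tensor product over the blocks.

Let $\mathcal A$ be the event $\Phi_N(\mathbf s')\le\Phi_N(\mathbf s)$. Fix $\eta>0$, and let $\mathcal B$ be the set of signals with $\mathbb P(\mathcal A\mid\mathbf s)<\eta$. Then

$$\mathbb P(\mathbf s\in\mathcal B)^2\le\mathbb P(\mathbf s\in\mathcal B,\ \mathbf s'\in\mathcal B)\le2\eta. \tag{13}$$

The first inequality follows from positive semidefiniteness. The second holds because the pair $(\mathbf s,\mathbf s')$ is exchangeable, and one of its two penalties is at most the other.

**The descent cone is large.** Fix $\mathbf s\notin\mathcal B$. Let $\mathcal C$ be the convex cone generated by the finitely many possible differences $\mathbf s'-\mathbf s$ with $\Phi_N(\mathbf s')\le\Phi_N(\mathbf s)$. With probability at least $\eta/2$ over $\mathbf g$, we have $\mathbb P(\mathcal A\mid\mathbf s,\mathbf g)\ge\eta/2$. For such $\mathbf g$, the vector

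$$\mathbf u_{\mathcal A}=\mathbb E[\mathbf s'-\mathbf s\mid\mathbf s,\mathbf g,\mathcal A]$$

belongs to $\mathcal C$. We compare it with

$$\mathbf u=\mathbb E[\mathbf s'-\mathbf s\mid\mathbf s,\mathbf g]=\frac14\sum_{j,k}|a_j|\,\mathbf e_{jk}\,\mathbb I(\langle\mathbf g,\mathbf e_{jk}\rangle>0).$$

Given $(\mathbf s,\mathbf g)$, the covariance of $\mathbf s'$ is block diagonal, with operator norm at most $L\max_ja_j^2$. By the Cauchy-Schwarz inequality,

$$\|\mathbf u_{\mathcal A}-\mathbf u\|^2\le(2/\eta)\,L\max_ja_j^2=O(\log N).$$

Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, we have $\|\mathbf u\|^2\le\frac{6m}{16}\sum_ja_j^2$. By Chebyshev's inequality, with probability $1-o(1)$ over $\mathbf g$,

$$\langle\mathbf g,\mathbf u\rangle=\frac14\sum_{j,k}|a_j|\langle\mathbf g,\mathbf e_{jk}\rangle_+=\frac{m}{4\sqrt{2\pi}}\sum_j|a_j|+o(N),$$

and also $\|\mathbf g\|^2\le2N$. Thus, with probability at least $\eta/3$,

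$$\|\Pi_{\mathcal C}\mathbf g\|^2\ge\frac{\langle\mathbf g,\mathbf u_{\mathcal A}\rangle^2}{\|\mathbf u_{\mathcal A}\|^2}\ge\frac{mn'}{6\pi^2}-o(N)\ge\frac{m\rho N}{161}-o(N).$$

The function $\|\Pi_{\mathcal C}\mathbf g\|$ is 1-Lipschitz. Gaussian concentration therefore gives $\delta(\mathcal C)\ge m\rho N/161-o(N)$, which exceeds $M$ by a positive multiple of $N$.

**Conclusion.** By [22], w.h.p. there is a non-zero $\mathbf h\in\mathcal C\cap\ker\mathbf F$. For small $\epsilon>0$, the vector $\mathbf s+\epsilon\mathbf h$ is feasible, and it is a convex combination of signals whose penalty is at most $\Phi_N(\mathbf s)$. So $\mathbf s$ is not the unique solution. By (13), the probability of success is at most $\sqrt{2\eta}+o(1)$, and $\eta$ was arbitrary. ∎

## 8 Concluding remarks and open questions

For one-dimensional signals drawn from the gradient prior, convex and non-convex gradient-based methods do not share a common limit. Their thresholds for exact reconstruction differ by a factor of order at least $\log(1/\rho)$.

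As the noise vanishes, the optimal estimator succeeds with any number of measurements per jump above one, while state evolution needs at least $3-o(1)$. In the terminology of [1], the interval between them belongs to the hard phase. At noise variance $\rho^\beta$ with $\beta\le1$ and $\rho\to0$, that whole interval belongs to the impossible phase.

Two questions remain open. First, our constants in Theorems 1 and 2 are not explicit, and we do not know whether a noise-robust polynomial-time algorithm reaches three measurements per jump. Second, the prior of [1] on the two-dimensional grid is not covered here, since loops constrain its differences. Our results therefore neither explain nor contradict the experiments of [1] on natural images.
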